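# Two simple reductions from approximate to exact MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two main tradeoffs between running time and approximation ratio that Escoffier, Paschos and Tourniaire obtained for MAX SAT. Let $\rho\in[1/2,1]$ be rational, and let $\mu$ be either the number of clauses or the number of variables. We show that any exact algorithm running in time $O^*(\gamma^\mu)$ yields a $\rho$-approximation algorithm running in time $O^*(\gamma^{(2\rho-1)\mu})$. For clauses, this strengthens their approximate pruning theorem and removes its case analysis. For variables, it is their reduction theorem, proved without weights, gadget or greedy completion.

## 1 Introduction

MAX SAT cannot be approximated arbitrarily well in polynomial time unless $\mathbf P=\mathbf{NP}$. It is therefore natural to ask how much of the time spent by an exact algorithm can be saved if a ratio $\rho<1$ is accepted. Following Dantsin et al. [4], Escoffier, Paschos and Tourniaire [5] give several answers for instances with $m$ clauses and $n$ variables. Their two main parts culminate in the following results.

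**(A)** [5, Theorem 4] For $1/2<\rho<1$, ratio $\rho$ is achievable in time $O^*(\gamma_\rho^m)$, where $\gamma_\rho$ is the positive root of $X^{2\chi+3}=X+1$ and $\chi=(2-2\rho)/(2\rho-1)$.

**(B)** [5, Theorem 6] If MAX SAT can be solved exactly in time $O^*(\gamma^n)$, then, for rational $\rho\in[1/2,1]$, ratio $\rho$ is achievable in time $O^*(\gamma^{(2\rho-1)n})$.

The proof of (A) modifies the search tree of the exact algorithm of Chen and Kanj [3], introduces a new measure of progress, and recomputes the recurrences in a table of seventeen cases, whose roots must then be compared. The proof of (B) assigns weights to the clauses, eliminates these weights by a gadget, completes the solution greedily, and counts over seven classes of clauses.

We obtain both results from one observation. We give up a fraction $1-\rho$ of the clauses, or of the literals, and by averaging this costs at most a fraction $1-\rho$ of the optimum. Each item given up then takes a second item out of the instance at no further cost. A fraction $2\rho-1$ of the instance remains, and it is passed to an unmodified exact algorithm. We thus prove the guarantees (A) and (B) with simpler algorithms, and in the case of (A) the running time is strictly better.

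Several ingredients come from [5]: averaging over cyclic intervals (which goes back to [1]), choosing one true literal in each satisfied clause, and removing two clauses that contain opposite literals. Our Lemma 2 combines the last of these with the classical pure literal rule, and is a lossy reduction rule in the spirit of [6]. Our Algorithm 2 is a deterministic form of a random restriction [9]. To our knowledge, the two reductions themselves are new. Among later works, Liu [8] also sets some variables aside before calling an exact algorithm, and Buhrman et al. [2] give a very simple randomized algorithm based on sampling. Both deal with clauses of bounded length $k$, and their bounds depend on $k$.

Section 2 fixes the notations. Section 3 treats the number of clauses and proves (A). Section 4 treats the number of variables and proves (B). For completeness, it also derives the other tradeoff in $n$, [5, Theorem 5], essentially by the original argument. Section 5 contains some final remarks.

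## 2 Preliminaries and notations

An instance is a list of $m\ge1$ non-empty disjunctive clauses over the variables $x_1,\dots,x_n$. Repeated clauses are counted separately. When some variables are fixed, the *surviving instance* is obtained by deleting the satisfied clauses, the false literals, and the clauses that become empty. Variables absent from a sub-instance receive arbitrary values when it is solved.

The notation $O^*$ hides factors polynomial in the length of the input. As in the algorithms of [5], the ratio $\rho$ is a fixed rational number. We assume $1/2\le\rho\le1$, since the better of the all-`TRUE` and all-`FALSE` assignments already achieves ratio $1/2$. Our reductions are deterministic and never increase the length of an instance.

For the analysis, we fix an optimal assignment $\sigma$ and denote by $\mathrm{opt}$ the number of clauses that it satisfies.

If $N$ items are placed on a cycle, a *window* of length $j$ consists of $j$ consecutive items. There is one window for each of the $N$ starting positions.

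**Lemma 1.** *Place $N$ items with non-negative weights of total $w$ on a cycle, and let $0\le\varepsilon\le1$. Then some window of length $j=\lfloor\varepsilon N\rfloor$ has weight at most $\varepsilon w$.*

*Proof.* Every item lies in exactly $j$ of the $N$ windows, so their average weight is $jw/N\le\varepsilon w$. □

Theorems 1 and 2 use nothing else. To put a numerical value on $\gamma$ in (A) we need an exact algorithm, and we take the one on which [5] also relies:

> (Chen and Kanj [3]) MAX SAT can be solved exactly in time $O^*(\theta^m)$, where $\theta=1.3247\ldots$ is the real root of $X^3=X+1$.

## 3 Removing pairs of clauses

The idea is that any prescribed clause can be removed together with a partner in such a way that one of the two is recovered afterwards. The recovered clause pays for the partner, so only the prescribed clause may be lost.

**Lemma 2.** *Let $C$ be a clause of an instance $G$ with at least two clauses. In polynomial time, one can find another clause $C'$ of $G$ with the following property: any assignment satisfying $k$ clauses of $G\setminus\{C,C'\}$ can be turned, in polynomial time, into one satisfying at least $k+1$ clauses of $G$.*

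*Proof.* Pick a literal $\ell$ of $C$. If another clause contains $\neg\ell$, take it as $C'$. Every assignment satisfies $C$ or $C'$, so no change is needed. Otherwise, take any other clause as $C'$, and change the assignment by setting $\ell$ to `TRUE`. This satisfies $C$ and falsifies no other clause. □

**Algorithm 1.** Let $j=\lfloor(1-\rho)m\rfloor$, so that $2j\le m$. For each of the $m$ cyclic shifts of the list of clauses:

a) Repeat $j$ times: remove the first remaining clause $C$, together with the partner $C'$ given by Lemma 2 in the current instance.

b) Solve the instance formed by the remaining $m-2j$ clauses exactly.

c) Put the pairs back in reverse order, each time updating the assignment by Lemma 2.

Return the best of the $m$ assignments obtained. ■

**Theorem 1.** *If MAX SAT can be solved exactly in time $O^*(\gamma^m)$, then, for every rational $\rho\in[1/2,1]$, Algorithm 1 achieves ratio $\rho$ in time $O^*(\gamma^{(2\rho-1)m})$.*

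*Proof.* The exact algorithm is called $m$ times, each time on $m-2j<(2\rho-1)m+2$ clauses. This gives the running time.

For the ratio, give weight 1 to the clauses satisfied by $\sigma$ and weight 0 to the others. By Lemma 1, some window $W$ of $j$ clauses contains at most $(1-\rho)\,\mathrm{opt}$ clauses satisfied by $\sigma$. Consider the shift that begins with $W$. After $i$ rounds of step a), the first $i$ clauses of this shift have been removed. So the $2j$ removed clauses are those of $W$ and $j$ others.

Hence $\sigma$ satisfies at least $\mathrm{opt}-(1-\rho)\,\mathrm{opt}-j=\rho\,\mathrm{opt}-j$ of the remaining clauses. Step b) satisfies at least as many, and step c) adds at least $j$. □

Result (A) follows by comparing two numbers.

**Corollary 1.** *For every rational $\rho$ with $1/2<\rho<1$, ratio $\rho$ is achievable in time $O^*(\theta^{(2\rho-1)m})$, and $\theta^{2\rho-1}<\gamma_\rho$.*

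*Proof.* Apply Theorem 1 to the algorithm of [3]. For the inequality, set $s=2\rho-1\in(0,1)$, so that $2\chi+2=2/s$. Dividing the equation of (A) by $X$, we see that $\gamma_\rho$ solves $g(X)=1$, where $g(X)=X^{2/s}-1/X$ is increasing for $X>0$. Now
$$g(\theta^s)=\theta^2-\theta^{-s}<\theta^2-\theta^{-1}=1,$$
and so $\theta^s<\gamma_\rho$. □

The inequality $\theta^{2\rho-1}<\gamma_\rho$ does not use rationality. Since it is strict, (A) also follows for an irrational $\rho$, by running Algorithm 1 with a slightly larger rational ratio.

Theorem 1 also gives the bounds $O^*(\gamma^{\rho m})$ and $O^*(1.618^{(2\rho-1)m})$ of [5, Theorems 2 and 3], because $2\rho-1\le\rho$ and $\theta<1.618$. Moreover, faster exact algorithms can be substituted without any new analysis. For instance, Xiao [10] solves MAX SAT in time $O^*(1.2886^m)$, so ratio $\rho$ is achievable in time $O^*(1.2886^{(2\rho-1)m})$. For $\rho=0.9$, the base of the exponential is about $1.263$ in (A), $1.252$ in Corollary 1, and $1.225$ with Xiao's algorithm.

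## 4 Fixing variables

We now measure the running time in terms of $n$. In each clause satisfied by $\sigma$, choose one literal that is true under $\sigma$ and call it the *witness* of the clause. The weight of a literal is the number of clauses of which it is the witness. These weights sum to $\mathrm{opt}$, and they are used only in the analysis.

### 4.1 Using an exact algorithm

Here we take windows of literals rather than of variables. Setting $j$ literals to `FALSE` gives up only a fraction $j/2n$ of the literals, but it eliminates a fraction $j/n$ of the variables.

**Algorithm 2.** Place the $2n$ literals on a cycle in the order $x_1,\dots,x_n,\neg x_1,\dots,\neg x_n$, and let $j=\lfloor2(1-\rho)n\rfloor$. For each window of length $j$, set all its literals to `FALSE` and solve the surviving instance exactly. Return the best of the $2n$ assignments obtained. ■

Opposite literals are $n$ positions apart and $j\le n$. Thus the literals of a window belong to $j$ distinct variables, and the algorithm is well defined.

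**Theorem 2.** *If MAX SAT can be solved exactly in time $O^*(\gamma^n)$, then, for every rational $\rho\in[1/2,1]$, Algorithm 2 achieves ratio $\rho$ in time $O^*(\gamma^{(2\rho-1)n})$.*

*Proof.* The exact algorithm is called $2n$ times, each time on at most $n-j<(2\rho-1)n+1$ variables. This gives the running time.

By Lemma 1, some window $W$ has weight at most $(1-\rho)\,\mathrm{opt}$. Modify $\sigma$ by setting the literals of $W$ to `FALSE`. Every witness outside $W$ remains true, so at least $\rho\,\mathrm{opt}$ clauses remain satisfied. For this window, the algorithm finds a best assignment among those that make all of $W$ false, so it does at least as well. □

This is (B).

### 4.2 Using a polynomial approximation algorithm

The following is the argument of [5, Theorem 5], expressed through Lemma 1. Suppose that ratio $\alpha<1$ is achievable in polynomial time. Let $\alpha\le\rho\le1$, and assume, as in [5], that $t=(\rho-\alpha)/(1-\alpha)$ is rational.

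**Algorithm 3.** Place the $n$ variables on a cycle, and let $j=\lfloor(1-t)n\rfloor$. For each window $W$ of length $j$, enumerate the assignments of the variables outside $W$. Complete each of them by running the $\alpha$-approximation algorithm on the surviving instance. Return the best assignment obtained. ■

**Theorem 3.** *Under these assumptions, Algorithm 3 achieves ratio $\rho$ in time $O^*(2^{n(\rho-\alpha)/(1-\alpha)})$.*

*Proof.* There are $n2^{n-j}<2n\cdot2^{tn}$ calls to the polynomial algorithm.

Give each variable the total weight of its two literals. By Lemma 1, some window $W$ has weight at most $(1-t)\,\mathrm{opt}$. The partial assignment that agrees with $\sigma$ outside $W$ therefore satisfies $\lambda\ge t\,\mathrm{opt}$ clauses, and $\sigma$ satisfies $\mathrm{opt}-\lambda$ clauses of the surviving instance. The completed assignment satisfies at least
$$\lambda+\alpha(\mathrm{opt}-\lambda)\ge\bigl(\alpha+(1-\alpha)t\bigr)\,\mathrm{opt}=\rho\,\mathrm{opt}$$
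clauses. □

## 5 Discussion

Theorems 1 and 2 show that the coefficient $2\rho-1$ has the same origin for clauses and for variables, and that it does not depend on how the exact algorithm works. Neither reduction lengthens a clause. Both therefore apply to instances with at most $k$ literals per clause, and then need an exact algorithm only for such instances.

We have not revisited the remarks of [5] on MIN SAT, nor [5, Theorem 1]. The latter truncates a parameterized search tree and remains faster than Corollary 1 for ratios close to $\alpha$.

Finally, Kundu et al. [7, Theorem 1.8] show that the recently claimed subexponential algorithms for SAT with bounded clause length would give an exact algorithm for MAX SAT running in time $O^*(2^{o(m)})$. If those claims hold, they supersede asymptotically every bound of the form $O^*(c^m)$ with $c>1$, including (A) and Corollary 1, though by far deeper means. None of our proofs depends on them. In terms of $n$, we know of no exact algorithm with $\gamma<2$ for clauses of unbounded length, so for general MAX SAT Theorem 2, like (B), currently applies with $\gamma=2$.

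## References

[1] N. Bourgeois, B. Escoffier, and V. Th. Paschos. Efficient approximation of combinatorial problems by moderately exponential algorithms. In *Proc. WADS'09*, volume 5664 of *Lecture Notes in Computer Science*, pages 507–518. Springer, 2009.

[2] H. Buhrman, S. Gharibian, Z. Landau, F. Le Gall, N. Schuch, and S. Tamaki. A simpler exponential-time approximation algorithm for MAX-$k$-SAT. arXiv:2510.18164, 2025.

[3] J. Chen and I. A. Kanj. Improved exact algorithms for MAX SAT. *Discrete Appl. Math.*, 142:17–27, 2004.

[4] E. Dantsin, M. Gavrilovich, E. A. Hirsch, and B. Konev. MAX SAT approximation beyond the limits of polynomial-time approximation. *Ann. Pure Appl. Logic*, 113:81–94, 2002.

[5] B. Escoffier, V. Th. Paschos, and E. Tourniaire. Approximating MAX SAT by moderately exponential algorithms. Cahier du LAMSADE 304, 2011. Theorem numbers refer to this report. A later version appeared as: Approximating MAX SAT by moderately exponential and parameterized algorithms. *Theoret. Comput. Sci.*, 560:147–157, 2014.

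[6] M. R. Fellows, A. Kulik, F. Rosamond, and H. Shachnai. Parameterized approximation via fidelity preserving transformations. *J. Comput. System Sci.*, 93:30–40, 2018.

[7] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[8] S. C. Liu. The curse and blessing of not-all-equal in $k$-satisfiability. arXiv:1809.04312, 2018.

[9] B. A. Subbotovskaya. Realizations of linear functions by formulas using $+$, $\cdot$, $-$. *Soviet Math. Dokl.*, 2:110–112, 1961.

[10] M. Xiao. An exact MaxSAT algorithm: further observations and further improvements. In *Proc. IJCAI'22*, 2022. doi:10.24963/ijcai.2022/262.
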